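# How Many Test Points Does Sparsity Buy?

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that uses $d$ of its $m$ training examples seems to leave $m-d$ examples for testing. Herbrich, Graepel and Shawe-Taylor used this idea to bound the error conditioned on a test point lying outside the observed margin. We study how far their bound can be improved in the worst case over kernels and distributions.

For algorithms whose output can be rebuilt from its $d$ examples, we show that the bound is false as stated for small failure probabilities. We find the best exponent valid for all $d$: at small error levels, the $m-d$ examples count as only $(m-d)/e$. The order of the bound is nevertheless optimal at constant confidence, provided the margin is below an absolute constant and $d$ is at least the inverse squared margin.

If the coefficients may be fitted to the whole sample, the number of test points, measured by the order of the tail near error one, is exactly $\max\{0,m-3d/2\}$ for even $d$. The bound then survives up to a constant factor for each fixed ratio $d/m<2/3$. For each fixed ratio above $3/4$, the conditional error can tend to one with probability tending to one.

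## 1 Introduction

This paper gives lower bounds and counterexamples for linear classifiers that are sparse and have a large margin. Suppose the data lie in the unit ball, and an algorithm returns a classifier with $d$ non-zero coefficients and margin $\gamma$ on $m$ examples. Suppose also that the algorithm recovers the same classifier from those $d$ examples alone. Herbrich, Graepel and Shawe-Taylor [8, Theorem 3.2] state that, with probability $1-\delta$, its error among test points at distance at least $\gamma$ from the hyperplane is at most

$$\frac{\kappa\ln(em/\kappa)+2\ln m+\ln(1/\delta)}{m-d},\qquad \kappa=\lceil\gamma^{-2}\rceil. \tag{1.1}$$

They deduce a similar bound for the ordinary error.

The order of the ordinary error is now well understood. Grønlund, Kamma and Larsen [6] and Larsen and Schalburg [10] showed that its worst case over classifiers of margin $\gamma$ is $\kappa\ln(em/\kappa)/m$, with no sparsity required. Hanneke and Kontorovich [7] removed the logarithm for the homogeneous support vector machine. For abstract compression schemes, the bound of Littlestone and Warmuth [11] has the optimal order [3].

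These results leave the conditional error open. It is a selective risk in the sense of [2], so it depends on how many test points reach the observed margin. A margin bound does not control that probability. Sparsity does, and we ask how well. We obtain three answers.

1. **The exponent.** Bound (1.1) corresponds to a tail of the form $\mathrm{poly}(m)\,e^{-\varepsilon(m-d)}$. We find the largest function of $\varepsilon$ that can replace $\varepsilon$ in this exponent for all $d$. It is asymptotic to $\varepsilon/e$ as $\varepsilon\to0$. Thus (1.1) and the Margin Compression Lemma of [8] are false. Our counterexamples have small $\delta$ and $d/m$ close to one.

2. **The order.** At constant confidence and for $\gamma\le1/15$, the worst conditional error has order $\min\{1,K\ln(em/K)/(m-d)\}$, where $K=\min\{d,\kappa\}$. The worst ordinary error has order $K\ln(em/K)/m$. For the ordinary error, therefore, combining the two criteria gains at most a constant factor over the better one.

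3. **The reconstruction assumption.** Methods that select $d$ basis functions and then fit their coefficients to all the data need not satisfy it. Without it, every two coefficients can use up one further test point. The order of (1.1) remains valid for fixed $d/m<2/3$ and fails completely for fixed $d/m>3/4$. It also fails for the $d$-sparse classifier of *maximal* margin, with $m-d$ of order $m/\ln m$.

We use several classical ideas. Squared polynomials isolate prescribed points, as in neighbourly polytopes [4]; Kontorovich and Larsen [9] similarly spend two dimensions per point in lower bounds for halfspaces. Random signs supply positive linear dependences, as in Wendel's theorem [15]. We also use Shannon's random covering argument and, as in [6], regions missed by the sample. One upper bound rests on the upper bound theorem [12] and the sampling argument of Clarkson and Shor [1]; see [14] for a continuous analogue.

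Section 2 fixes the setting and Section 3 presents the results. The longer proofs are in Appendix A. We write $[N]=\{1,\dots,N\}$ and $n=m-d$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

## 2 Preliminaries

A *problem* consists of a distribution of examples $(x,y)$ with $y\in\{-1,+1\}$ and a feature map $\phi$ into the unit ball of a Euclidean space. The dimension is arbitrary and enters none of our bounds. Problems in lower bounds may depend on all parameters, including $m$. We make the usual measurability assumptions.

A classifier is a function $f(x)=\langle w,\phi(x)\rangle+b$ with $\|w\|=1$. Its margin on an iid sample $Z$ of size $m$ is $\gamma_Z(f)=\min_i y_if(x_i)$. It is *$d$-sparse* if $w=\sum_i\alpha_iy_i\phi(x_i)$ with at most $d$ non-zero coefficients. Throughout, $1\le d<m$ and $0<\gamma<1$.

A *compression algorithm* is a permutation invariant rule that returns such an expansion, and returns the same classifier when run on the examples with non-zero coefficients. These are the assumptions of [8].

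For $\theta>0$ let

$$R[f]=\mathsf P(Yf(X)\le0),\qquad R_\theta[f]=\mathsf P\big(Yf(X)\le0\ \big|\ |f(X)|\ge\theta\big),$$

with $R_\theta[f]=0$ if the condition has probability zero. The quantity in (1.1) is $R_*[f]=R_{\gamma_Z(f)}[f]$. Define

$$Q[f]=\mathsf P(Yf(X)\ge\gamma_Z(f)),\qquad E[f]=\mathsf P(Yf(X)\le-\gamma_Z(f)).$$

Then

$$R_*=\frac{E}{E+Q}\le\frac{R}{R+Q}. \tag{2.1}$$

The right-hand side also bounds $R_\theta$ for $0<\theta\le\gamma_Z(f)$, so our upper bounds hold at all these levels.

We need two known facts. First, for $\kappa\le m$, with probability at least $1-\delta$ every $f$ with $\gamma_Z(f)\ge\gamma$ satisfies

$$R[f]\le C\,\frac{\kappa\ln(em/\kappa)+\ln(1/\delta)}m. \tag{2.2}$$

This is the main theorem of [10] in the case of no margin errors. It is stated there for $b=0$. To include a threshold, truncate $b$ to $[-2,2]$ and append a constant feature.

Second, if $f$ is independent of $j$ of the training examples, then, conditionally on the other examples,

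$$\mathsf P(Q[f]\le q)\le q^j. \tag{2.3}$$

Indeed, put $F(v)=\mathsf P(Yf(X)\ge v)$. Each of the $j$ examples must satisfy $F(y_if(x_i))\le q$, and this has probability at most $q$.

In constructions we specify only the distribution of the vector $z=y\phi(x)$. The label is an independent fair sign, so the classes are balanced. Unless stated otherwise, our constructed classifiers have $b=0$, so that $yf(x)=\langle w,z\rangle$. The following lemma lets a prescribed matrix decide which points reach the margin.

**Lemma 2.1 (Embedding Lemma).** *Let $G$ be a symmetric positive definite matrix indexed by a finite set $U$, and let $\gamma<1$. There are linearly independent vectors $z(u)$, $u\in U$, and $z_{\rm out}$ in the unit ball with the following property. For every non-zero $\alpha\in[0,\infty)^U$, the unit vector $w$ in the direction of $\sum_u\alpha_uz(u)$ satisfies*

$$\gamma<\langle w,z(v)\rangle<-\langle w,z_{\rm out}\rangle\qquad(v\in U).$$

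*Moreover, $\langle w,z(v)\rangle$ is a strictly increasing affine function of $g(v)=\sum_u\alpha_uG(u,v)$.*

We identify $u$ with $z(u)$ and call $z_{\rm out}$ the *outlier*. On a sample without the outlier, every such classifier has margin above $\gamma$, and $E[f]$ is the probability of the outlier.

## 3 Limits of the Sparse Margin Bound

Our main construction is a kernel for which a typical set of examples can lift itself above a level together with any prescribed small collection of regions, while everything else stays below.

Let $U=[B]\times[N]\times[N']\times\{-1,+1\}$ with $B\ge2$. Call the four coordinates *layer*, *cell*, *node* and *sign*. Given $k\ge1$, a *chain* consists of $2k+2$ elements of one layer with strictly increasing nodes and alternating signs. A set $S\subseteq U$ is *rich* if it contains a chain in each of the layers $1,\dots,B-1$.

**Lemma 3.1 (Interpolation Lemma).** *There is a positive definite matrix $G$ on $U$ with the following property. For every rich $S$ and all sets $A_2,\dots,A_B\subseteq[N]$ of size at most $k$, there is an $\alpha\ge0$ with support exactly $S$ such that*

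- *$g(v)>1/2$ if $v\in S$, or if $v$ lies in a layer $\ell\ge2$ and has its cell in $A_\ell$;*
- *$g(v)<1/2$ for all other $v$.*

We first determine the exponent. Let $\Delta(m,d,\gamma,\varepsilon)$ be the supremum, over problems and compression algorithms, of the probability that the output has at most $d$ non-zero coefficients, margin at least $\gamma$, and $R_*>\varepsilon$. Put

$$t=\frac{\varepsilon}{1-\varepsilon},\qquad \Lambda(\varepsilon)=\begin{cases}t/e,&t\le e,\\ \ln t,&t>e.\end{cases}$$

**Theorem 3.2 (Exact exponent).** *Fix $\gamma,\varepsilon\in(0,1)$.*

*(i) For all $1\le d<m$,*

$$\Delta(m,d,\gamma,\varepsilon)\le\Big(\frac{2m}{1-\varepsilon}\Big)^{C\kappa}e^{-\Lambda(\varepsilon)(m-d)}.$$

*(ii) For every $\eta>0$ there are $\beta>0$ and $n_0$ such that, whenever $n_0\le m-d\le\beta m$,*

$$\Delta(m,d,\gamma,\varepsilon)\ge e^{-(\Lambda(\varepsilon)+\eta)(m-d)}.$$

*Proof.* Part (i) is proved in Appendix A.3. For (ii) it suffices to show $\Delta\ge e^{-(\Lambda+o(1))n}$ along every sequence with $n\to\infty$ and $n/m\to0$.

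*The problem.* Apply Lemmas 3.1 and 2.1 with

$$B=2,\quad k=\lceil\sqrt{mn}\rceil,\quad N=\Big\lceil\frac{km}{2an}\Big\rceil,\quad N'=m^3,\qquad\text{where } a=\frac1{\max\{e,t\}}.$$

Set $q=k/(2N)+m/|U|=(1+o(1))an/m$. Give the outlier probability $tq$ and spread the remaining probability uniformly over $U$.

*The algorithm.* Fix a table that assigns a $k$-element set $A(S)\subseteq[N]$ to each rich $d$-element set $S$. Let $f_S$ be the classifier given by Lemma 3.1 with $A_2=A(S)$.

- On a sample of $d$ distinct elements forming a rich set $S$, return $f_S$.
- On a sample of $m$ distinct elements of $U$, look for a rich $d$-element subset $S$ such that all remaining examples lie in layer 2 and have their cells in $A(S)$. Return $f_S$ for the first such $S$ in a fixed ordering of the subsets of $U$. Call this outcome *success*.
- In all other cases, give every example the same positive coefficient.

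This is a compression algorithm. On success, all training examples have $g>1/2$. Hence $Q\le(1-tq)q<q$, while $E=tq$. So $R_*>\varepsilon$, and the margin exceeds $\gamma$.

*The probability of success.* The outlier is absent with probability $(1-tq)^m=e^{-(ta+o(1))n}$. Given its absence, the following hold with probability $1-o(1)$. All nodes are distinct, layer 2 contains $m_2=(1/2+o(1))m$ examples, and layer 1 has $(1/4+o(1))m$ sign changes when ordered by node. Since $k=o(m)$, layer 1 then contains a chain.

Fix such a sample and choose the table entries independently and uniformly. Each of the $\binom{m_2}n$ ways of omitting $n$ examples from layer 2 leaves a different rich set. Each succeeds independently with probability at least $((k-n)/N)^n$. By Stirling's formula and $n=o(k)$,

$$\mu:=\binom{m_2}n\Big(\frac{k-n}N\Big)^n=(ea+o(1))^n.$$

Some choice therefore succeeds with probability at least $1-e^{-\mu}\ge\frac12\min\{1,\mu\}$. By averaging, and because $ea\le1$, there is a fixed table whose overall success probability is at least

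$$\exp\{-(ta-\ln(ea)+o(1))n\}.$$

Finally, $ta-\ln(ea)=\Lambda(\varepsilon)$. □

| $\varepsilon$, the exponent stated in [8] | 0.05 | 0.1 | 0.3 | 0.5 | 0.9 |
|---|---|---|---|---|---|
| $\Lambda(\varepsilon)$, the best valid exponent | 0.019 | 0.041 | 0.158 | 0.368 | 2.197 |

Table 1: Exponents per unused example. The stated exponent is too large for $\varepsilon<1-1/e$ and can be improved for $\varepsilon>1-1/e$.

**Corollary 3.3.** *Lemma 3.1 and Theorem 3.2 of [8] are false.*

*Proof.* For $\kappa<m$, bound (1.1) implies $\Delta\le m^2(em/\kappa)^\kappa e^{-\varepsilon n}$. Fix $\gamma$ and $\varepsilon<1-1/e$, so that $\Lambda(\varepsilon)<\varepsilon$. Theorem 3.2(ii) gives a contradiction when $n$ is a sufficiently large multiple of $\ln m$ and $m\to\infty$. It also does so when $n/m$ is a sufficiently small constant.

The lemma of [8] asserts the tail bound $(em/\kappa)^\kappa e^{-\varepsilon n}$ for $R_\gamma$ at a level $\gamma$ fixed in advance. To refute it, modify the construction as follows. Give $u\in U$ the features $z(u)$ and label $+1$, and give the outlier the features $-z_{\rm out}$ and label $-1$. Choose the threshold of $f_S$ so that $g=1/2$ corresponds to $f_S=\gamma$. This threshold depends only on $S$. By Lemma 2.1, $f_S>\gamma$ at the outlier. Success thus gives margin at least $\gamma$ and $R_\gamma>\varepsilon$, with the same probability as before. □

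The proof in [8] conditions on the choice of the support set and then treats the other examples as fresh draws. That choice, however, depends on their inputs. Our algorithm never omits an outlier, so the omitted examples are not a fair test. Corollary 3.3 does not refute the unconditional bound of [8], whose order is confirmed by (2.2).

At constant confidence we can determine the order of both errors for every $d$.

**Theorem 3.4 (Optimal order).** *Let $\kappa\le m$, $K=\min\{d,\kappa\}$ and $H=K\ln(em/K)$.*

*(i) For every problem and compression algorithm, the following holds with probability at least $1-\delta$. If the output has at most $d$ non-zero coefficients and margin at least $\gamma$, then*

$$R\le C\,\frac{H+\ln(1/\delta)}m,\qquad R_*\le C\,\frac{H+\ln(1/\delta)}{m-d}.$$

*(ii) Let $\gamma\le1/15$ and $m\ge C$. There are a problem and a compression algorithm such that, with probability at least $1/2$, the output has at most $d$ non-zero coefficients, margin at least $\gamma$, and*

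$$R\ge c\,\frac Hm,\qquad R_*\ge c\min\Big\{1,\frac H{m-d}\Big\}.$$

In particular, for $\gamma\le1/15$ and $d\ge\kappa$, neither the logarithm nor the denominator of (1.1) can be improved in order.

We now drop the reconstruction assumption. Let $\Delta_{\rm fit}(m,d,\gamma,\varepsilon)$ be the supremum over problems of the probability that *some* $d$-sparse classifier has margin at least $\gamma$ and $R_*>\varepsilon$. A classifier of error $\varepsilon$ passes $s$ independent tests with probability $(1-\varepsilon)^s$. The order of $\Delta_{\rm fit}$ as $\varepsilon\to1$ therefore measures the number of test points that remain.

**Theorem 3.5 (Fitted coefficients).** *Let $s=\max\{0,m-d-\lceil d/2\rceil\}$.*

*(i) If $s\ge1$ and $\kappa\le m$, then with probability at least $1-\delta$ every $d$-sparse classifier of margin at least $\gamma$ satisfies*

$$R_*\le e^{Cm/s}\,\frac{\kappa\ln(em/\kappa)+\ln(1/\delta)}m.$$

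*(ii) If $d$ is even, there is a $c_m>0$ depending only on $m$ such that, for all $\gamma,\varepsilon\in(0,1)$,*

$$c_m(1-\varepsilon)^s\le\Delta_{\rm fit}(m,d,\gamma,\varepsilon)\le16^m(1-\varepsilon)^s.$$

*(iii) Fix $\gamma<1$ and $\rho\in(3/4,1)$. There are problems for which, with probability tending to one as $m\to\infty$, some $\lfloor\rho m\rfloor$-sparse classifier with non-negative coefficients has margin at least $\gamma$ and $R_*\ge1-2/m$.*

By (ii), for even $d$, a bound strictly below one exists at every confidence level if and only if $d<2m/3$.

*Proof.* Parts (i) and (ii) are proved in Appendix A.5. For (iii), choose $B$ and $\nu<1/4$ with $\nu(B-1)/B>1-\rho$. Apply Lemmas 3.1 and 2.1 with $k=\lfloor\nu m/B\rfloor$ and $N=N'=m^4$. Give the outlier probability $m^{-2}$ and spread the rest uniformly over $U$.

With probability tending to one, the outlier is absent, all nodes are distinct, and every layer contains $(1+o(1))m/B$ examples with $(1/2+o(1))m/B$ sign changes. Each layer then contains a chain and at least $k$ further examples.

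In each layer $\ell\ge2$, omit $k$ of these further examples and let $A_\ell$ be the set of their cells. The remaining set $S$ is rich and has size $m-(B-1)k\le\rho m$ for large $m$. The classifier of Lemma 3.1 has $g>1/2$ on the whole sample. Hence $Q\le k/N+m/|U|\le2m^{-3}$, while $E=m^{-2}$. Now apply (2.1). □

The classifier just constructed is chosen adversarially. A natural alternative, suggested by the experiment in [8], is to maximise the margin subject to a budget of $d$ coefficients. Theorem 3.5(i) covers this rule at the budget $d=m/4$ used there. For larger budgets it too can fail.

**Theorem 3.6 (Maximal margin on a budget).** *There is an absolute constant $c_1>0$ with the following property. Fix $\gamma<1$ and let $d=m-\lceil c_1m/\ln m\rceil$. There are problems for which, with probability tending to one as $m\to\infty$, every classifier that maximises the margin over all $d$-sparse expansions and all thresholds has margin at least $\gamma$ and $R_*\ge1-2/m$.*

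For these parameters and fixed $\delta$, expression (1.1) is $O(\ln^2m/m)$.

## 4 Conclusion

For compression algorithms, the sparse margin conditional bound has the right order when the margin is small and $d\ge\kappa$, but its exponent $\varepsilon$ must be replaced by $\Lambda(\varepsilon)$. When the coefficients are fitted to the whole sample, only $m-3d/2$ test points remain for even $d\le2m/3$.

These effects concern the full observed margin. At level $\gamma/2$, an ordinary margin bound applied to $yf(x)-\gamma/2$ controls the probability of rejection without any sparsity.

For fitted coefficients, the ratio $2/3$ is exact for bounds that hold at every confidence level. At a fixed confidence level we have only placed the critical ratio between $2/3$ and $3/4$, and we leave its value open.

## A Proofs

### A.1 Proof of Lemma 2.1

Choose linearly independent vectors $\psi(u)$ with Gram matrix $G$, a unit vector $e_0$ orthogonal to them, and $\gamma_0\in(\gamma,1)$. Put $z(u)=\gamma_0e_0+\eta\psi(u)$ and $z_{\rm out}=-e_0$. After scaling so that $\sum_u\alpha_u=1$,

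$$\Big\langle\sum_u\alpha_uz(u),z(v)\Big\rangle=\gamma_0^2+\eta^2g(v).$$

As $\eta\to0$ we have $w\to e_0$ uniformly in $\alpha$. Hence $\langle w,z(v)\rangle\to\gamma_0$ and $\langle w,z_{\rm out}\rangle\to-1$. Any sufficiently small $\eta>0$ works. □

### A.2 Proof of Lemma 3.1

Let $M$ be large. For elements $u=(\ell,j,r,\sigma)$ and $u'=(\ell+1,j',r',\sigma')$ in consecutive layers, put

$$G(u,u')=G(u',u)=M^\ell\sigma\sum_{h=0}^{2k}(rj')^h.$$

All other off-diagonal entries are zero, and all diagonal entries equal a number $\lambda$ chosen below.

Consider a chain with nodes $r_i$ and signs $\sigma_i$. The vectors $v_i=\sigma_i(1,r_i,\dots,r_i^{2k})$ span $\mathbb R^{2k+1}$. A divided difference of order $2k+1$ annihilates polynomials of degree at most $2k$. Since the signs alternate, this gives

$$\sum_{i=1}^{2k+2}\frac{v_i}{\prod_{h\ne i}|r_i-r_h|}=0.$$

By adding a large multiple of this relation, we can write every vector of $\mathbb R^{2k+1}$ as a combination of the $v_i$ with strictly positive coefficients.

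The polynomial $P_\ell(j)=1-\prod_{a\in A_\ell}(j-a)^2$ has degree at most $2k$. It equals one on $A_\ell$ and is at most zero at all other integers. For each $\ell<B$, take a chain of $S$ in layer $\ell$ and positive numbers $\beta_i$ such that $\sum_i\beta_iv_i$ is the coefficient vector of $P_{\ell+1}$. Give the elements of this chain the coefficients $M^{-\ell}\beta_i$. Give all other elements of $S$ the coefficient $M^{-B}$.

Let $v$ have layer $\ell$ and cell $j$. The chain in layer $\ell-1$, if there is one, contributes exactly $P_\ell(j)$ to $g(v)$. The chain in layer $\ell+1$ and the elements outside the chains contribute $O(1/M)$. Thus, with $P_1=0$,

$$g(v)=P_\ell(j)+O(1/M)+\lambda\alpha_v.$$

There are finitely many choices of $S$, $A_2,\dots,A_B$ and $v$. So one $M$ makes all error terms smaller than $1/2$ in absolute value. Then choose $\lambda$ so large that $G$ is positive definite and, in every case, $g>1/2$ on $S$. □

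### A.3 Proof of Theorem 3.2(i)

We need a margin bound that loses nothing in the exponent. As in [5], we use the perceptron to compress a classifier of large margin.

**Lemma A.1.** *Let $k\ge1$, $u\in(0,1]$ and $T=63\kappa$. The probability that some $f$ with $1-R[f]\le u$ has margin at least $\gamma$ on $k$ iid examples is at most $2e(9k^2/u)^Tu^k$.*

*Proof.* Suppose such an $f$ exists. We may assume $|b|\le2$. Draw $M=\lceil k(k+1)/u\rceil$ further examples. A binomial median is at most the ceiling of the mean, so with probability at least $1/2$ at most $uM+1$ of them are classified correctly.

Represent each example by $(y\phi(x),y,1)$, which has squared norm at most 3. The vector $(w,b,-\gamma/2)$ has squared norm at most $21/4$. Its inner product is at least $\gamma/2$ with each original example and at most $-\gamma/2$ with each misclassified new example. By Novikoff's theorem [13], the perceptron strictly separates these two groups after at most $3\cdot(21/4)/(\gamma/2)^2\le T$ updates.

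Its output is a sum of at most $T$ signed vectors from the pooled sample. There are at most $(2(k+M)+1)^T\le(9k^2/u)^T$ such sums. The output is positive on at most $k+uM+1$ pooled examples, including all the original ones.

Given the pool, the original examples form a uniformly random $k$-subset. For each fixed sum, the event just described therefore has probability at most

$$\Big(\frac{k+uM+1}{k+M}\Big)^k\le\Big(u+\frac uk\Big)^k\le eu^k.$$

A union bound finishes the proof. □

*Proof of Theorem 3.2(i).* Put $W=2e(9m^2/(1-\varepsilon))^T$. By Lemma A.1, outputs of margin at least $\gamma$ with $R\ge\varepsilon$ have probability at most

$$W(1-\varepsilon)^m=W(1+t)^{-m}\le We^{-\Lambda m}.$$

Here we used $\Lambda\le\ln(1+t)$, which for $t\le e$ follows from concavity.

Otherwise $1-R\in(u,ue^{1/m}]$ for one of at most $m/(1-\varepsilon)$ values $u=(1-\varepsilon)e^{i/m}<1$ with $i\ge0$. Fix $u$ and the exact number $j\ge n$ of zero coefficients. Let $p$ be the probability that the event defining $\Delta$ occurs with these values. Lemma A.1 gives

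$$p\le eWu^m. \tag{A.1}$$

By (2.1), $R_*>\varepsilon$ implies $Q<R/t<qu$, where $q=(1-u)/(tu)$. Fix the set of $m-j$ retained indices. By reconstruction, the output is a function of the retained examples. Apply Lemma A.1 to them and (2.3) to the other $j$ examples. Summing over index sets gives

$$p\le\binom mj\,eWu^{m-j}(qu)^j=eWu^m\binom mjq^j. \tag{A.2}$$

Let $\tau=\max\{e,t\}$ and $\vartheta=t/\tau\le1$. We have

$$\binom mj(\tau q)^j\le(1+\tau q)^m,\qquad (1+\tau q)^\vartheta\le1+tq=\frac1u.$$

The geometric mean of (A.1) and (A.2) with weights $1-\vartheta$ and $\vartheta$ thus yields

$$p\le eW\tau^{-\vartheta j}=eWe^{-\Lambda j}\le eWe^{-\Lambda n}.$$

Summing over the at most $m^2/(1-\varepsilon)$ pairs $(u,j)$ proves the claim. □

### A.4 Proof of Theorem 3.4

*Part (i).* If $K=\kappa$, the bound on $R$ is (2.2). If $K=d\le m/2$, the union bound of [11] shows that a consistent output with at most $d$ coefficients and $R>\varepsilon$ has probability at most $(em/d)^de^{-\varepsilon m/2}$. If $K>m/2$, the bound is trivial.

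By (2.3), an output with at most $d$ coefficients and $Q\le n/(e^3m)$ has probability at most

$$\sum_{j\ge n}\binom mj\Big(\frac n{e^3m}\Big)^j\le\sum_{j\ge n}e^{-2j}\le e^{-n}.$$

If $e^{-n}\le\delta/2$, combine this with $R_*\le R/Q$ and the bound on $R$ at failure probability $\delta/2$. Otherwise $n<\ln(2/\delta)$, and the asserted bound on $R_*$ exceeds one.

*Part (ii).* For a small absolute constant $c_0$, put

$$k=\min\Big\{d,\Big\lfloor\frac1{200\gamma^2}\Big\rfloor,\lfloor c_0m\rfloor\Big\},\quad r=\sqrt{k/m},\quad p=1-r^{1/m},\quad N=\Big\lceil\frac{50k}r\Big\rceil.$$

Then $k\ge1$, $cK\le k\le K$ and $\ln(1/r)/(2m)\le p\le\ln(1/r)/m$. Consequently $kp\ge cH/m$. We choose $c_0$ so that $r\le0.01$ and $2Np\le102\,r\ln(1/r)\le1/2$.

*The problem.* Let $a=1/(2\sqrt k)$ and let $e_0,\dots,e_N$ be orthonormal. Every example has a *tag* $h$, drawn uniformly from $N'$ further orthonormal vectors. Take $N'$ so large that $m^2/N'\le0.01$ and $m/N'\le kp$. Independently of its tag, the example is

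- of *type* $(j,\sigma)$, with $z=(ae_0+\sigma e_j+h)/2$, with probability $p$ for each $j\in[N]$ and $\sigma=\pm1$;
- *easy*, with $z=ae_0+h/2$, with probability $8n/m$ if $n\le m/16$ and probability zero otherwise;
- a *filler*, with $z=(ae_0+h)/2$, with the remaining probability.

A type $(j,\sigma)$ is *lonely* if it occurs in the sample and its opposite $(j,-\sigma)$ does not.

*The algorithm.* If tags repeat or fewer than $k$ types are lonely, give all examples the same positive coefficient. Otherwise select the $k$ lonely types with smallest $j$, and assign coefficients as follows before normalising.

- If $n>m/16$, give coefficient 2 to the example with the first tag in each selected type, and zero to all other examples.
- If $n\le m/16$, spread total weight 2 evenly over each selected type and total weight $\zeta$ evenly over each other type present. Give each filler weight $\zeta$ and each easy example weight zero. Here $\zeta>0$ is a sufficiently small fixed number.

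The choice between the two rules is fixed by the parameters of the theorem. Deleting the examples with zero coefficient changes neither the selection nor the weights. So both rules are compression algorithms.

*A good event.* The number of absent types has mean $\mu=2Nr\in[100k,102k]$. Its variance is at most $\mu$, since absences are negatively correlated. It therefore lies in $[\mu/2,3\mu/2]$ except with probability $0.04$.

The number of absent types whose opposite is also absent has mean at most $\mu r$. It is at most $\mu/4$ except with probability $0.04$. Outside these two exceptions, the number of lonely types lies in $[25k,153k]$.

Tags repeat with probability at most $0.01$. If $n\le m/16$, Chebyshev's inequality shows that there are at least $n$ easy examples except with probability $8/49$. With probability above $1/2$ none of these exceptions occurs, and then at most $d$ coefficients are non-zero.

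*The errors.* Let $\tilde w$ be the weight vector before normalisation. At $\zeta=0$, or under the first rule, $\|\tilde w\|^2\le9k/4$ and the smallest training value of $\langle\tilde w,z\rangle$ is $1/8$. The margin is thus at least $1/(12\sqrt k)>\gamma$. A test example with an unseen tag whose type is opposite to a selected type has value $-3/8$. For small $\zeta$ the margin still exceeds $\gamma$, and these examples still count towards $E$. Hence

$$R\ge E\ge kp/2\ge cH/m.$$

Since $R_*\ge E$, this completes the case $n>m/16$.

Let $n\le m/16$ and put $v_0=a\langle\tilde w,e_0\rangle/2$. The coordinate $\langle\tilde w,e_j\rangle$ vanishes unless some type $(j,\sigma)$ is lonely, in which case it has sign $\sigma$. Every training example has value strictly above $v_0$: easy examples have value $2v_0$, and the others gain from their own tags. A test example with an unseen tag has value at most $v_0$ unless it is easy or of a lonely type. Therefore

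$$Q\le8n/m+154kp.$$

By (2.1), $R_*\ge c\min\{1,kpm/n\}\ge c\min\{1,H/n\}$. □

### A.5 Proof of Theorem 3.5(i) and (ii)

We use the following consequence of the upper bound theorem [12]: a $D$-dimensional polytope with at most $r$ vertices has at most $2\binom r{\lfloor D/2\rfloor}$ facets.

**Lemma A.2.** *Let $D\ge2$ and $h=\lfloor D/2\rfloor<n$. For any distribution on $\mathbb R^D$, the probability that $n$ iid points lie in some closed halfspace of probability at most $q$ is at most $2^{3n+2D-h+1}q^{n-h}$.*

*Proof.* We may assume $0<q\le1/2$. Put $M=\lfloor n/q\rfloor$ and $N=n+M$, so that $N\ge3n\ge D+1$.

We first count the $n$-subsets of $N$ points that can be strictly separated from their complements. Strict separation survives small perturbations, so we may assume general position. The affine functions that are non-negative on such a subset and non-positive on its complement form a pointed cone of full dimension. An extreme ray of this cone gives an oriented hyperplane through exactly $D$ points with at most $n$ points on its positive side. Each such hyperplane arises from at most $2^D$ subsets.

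Now keep each point independently with probability $1/2$. With probability at least $2^{-D-n}$, a given such hyperplane keeps its $D$ points and loses all points on its positive side. If $r$ points are kept, at most $2\binom rh$ oriented hyperplanes do so. This follows from the facet bound for $r>D$ and is immediate for $r\le D$. As $\mathsf E\binom rh=2^{-h}\binom Nh$, there are at most

$$2^{n+2D-h+1}\binom Nh$$

separable $n$-subsets.

Suppose the event in the lemma occurs, and draw $M$ further points. They all miss the halfspace with probability at least $(1-q)^M\ge4^{-n}$, and then the first $n$ points form a separable subset. By exchangeability, the probability in the lemma is at most

$$4^n\,2^{n+2D-h+1}\binom Nh\Big/\binom Nn.$$

The ratio of binomial coefficients is $\prod_{i=h+1}^n\frac i{N-i+1}\le\big(\frac n{M+1}\big)^{n-h}\le q^{n-h}$. □

*Upper bounds.* Let $s\ge1$. Fix a set $I$ of $d$ indices, condition on those examples, and map

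$$(x,y)\longmapsto\Big(\big(y\langle\phi(x_i),\phi(x)\rangle\big)_{i\in I},\ y\Big)\in\mathbb R^{d+1}.$$

For a classifier supported in $I$, the set $\{yf(x)\ge\gamma_Z(f)\}$ corresponds to a closed halfspace. It has probability $Q[f]$ and contains the other $n$ examples.

Apply Lemma A.2 with $D=d+1$ and $h=\lceil d/2\rceil$. Here $3n+2D-h+1\le3m+1$, and there are at most $2^{m-1}$ sets $I$. Thus

$$\mathsf P\big(\text{some $d$-sparse $f$ has }Q[f]\le q\big)\le16^mq^s. \tag{A.3}$$

Since $R_*>\varepsilon$ implies $Q<1-\varepsilon$, this proves the upper bound in (ii). For $s=0$ that bound is trivial.

If $\delta\ge e^{-m}$, (A.3) shows that with probability at least $1-\delta/2$ all $d$-sparse classifiers have $Q\ge e^{-5m/s}$. Together with (2.1) and (2.2), this proves (i). If $\delta<e^{-m}$, the bound in (i) exceeds one.

*Lower bound in (ii).* Let $d=2k$ and $N=\lceil(k+2)/(1-\varepsilon)\rceil$. Let $U$ be the disjoint union of $U_1=[2k]\times[N]$ and $U_2=[N]$. Define a symmetric matrix by $G((i,r),j)=-(-j)^i$ for $(i,r)\in U_1$ and $j\in U_2$. Its other off-diagonal entries are zero. Its diagonal entries equal a number $\lambda\ge N^{2k}$ large enough to make it positive definite. Apply Lemma 2.1. Give probability $1/3$ each to the outlier, to $U_1$ and to $U_2$, uniformly within the last two.

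Consider the event that the $i$th example has first coordinate $i$ in $U_1$ for $i=1,\dots,2k$, and the other $n$ examples lie in $U_2$ and take at most $k$ values. Its probability is at least

$$(6k)^{-2k}\,3^{-n}\,N^{-\max\{0,n-k\}}\ge c_m(1-\varepsilon)^s.$$

On this event, list the values in $U_2$ as $j_1,\dots,j_k$, with repetitions if necessary. Expand

$$P(j)=\prod_{i=1}^k(j_i-j)^2=\sum_{i=0}^{2k}a_i(-j)^i.$$

The $a_i$ are positive integers, and $a_0\le N^{2k}$. Give the $i$th example the coefficient $a_i$ for $i\in[2k]$. Then $g(j)=a_0-P(j)$ on $U_2$. On $U_1$ we have $g\ge a_0$ at the sampled elements and $g=0$ elsewhere.

Hence only sampled elements reach the observed margin, and $Q\le(k+1)/(3N)$. Since $E=1/3$, we obtain $R_*>\varepsilon$. □

### A.6 Proof of Theorem 3.6

*The problem.* Fix $\gamma_0\in(\gamma,1)$. With probability $m^{-2}$ the example is the outlier $-e_0$. Otherwise $z=\gamma_0e_0+\eta\psi$, where $\psi\in\mathbb R^{m^5}$ is orthogonal to $e_0$ and is drawn as follows. With probability $2n/m$ it is *dense*, meaning $\psi=A\xi$ for a uniformly random sign vector $\xi$ and $A=100\sqrt n/m$. Otherwise it is a uniformly random coordinate vector. The number $\eta>0$ is chosen below and depends on $m$ and $\gamma_0$.

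With probability tending to one, the sample contains no outlier and $r\in[n,3n]$ dense examples. Moreover, the other $p=m-r$ examples occupy distinct coordinates, and each label occurs on at least $0.49p$ of them. We work on this event. For large $m$ it gives $m/2\le p\le d$.

*The objective.* For $v\perp e_0$, let $\tau_y(v)$ be the minimum of $\langle v,\psi\rangle$ over training examples with label $y$. Put

$$\Phi(v)=\tau_+(v)+\tau_-(v)-\|v\|^2.$$

For the direction $\gamma_0e_0+\eta v$, the best threshold equalises the margins of the two classes. The resulting margin is

$$\Gamma(v)=\frac{\gamma_0^2+\eta^2(\tau_++\tau_-)/2}{\sqrt{\gamma_0^2+\eta^2\|v\|^2}}.$$

Let $\Psi=\max\|\psi\|\ge1$ and require $\eta\Psi\le\gamma_0/2$. Adding the margin inequalities of one positive and one negative example shows that any classifier of margin at least $\gamma_0$ has $\langle w,e_0\rangle>0$. It therefore has a direction of the above form. Squaring $\Gamma(v)\ge\gamma_0$ gives $\|v\|^2\le2\Psi\|v\|+\|v\|^2/4$, so $\|v\|\le3\Psi$.

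On this ball, uniformly over samples,

$$\Gamma(v)^2=\gamma_0^2+\eta^2\Phi(v)+O(\eta^4).$$

Also $w\to e_0$ and the best threshold tends to zero as $\eta\to0$. Choose $\eta$ so small that all vectors $z$ lie in the unit ball, the remainder is at most $\eta^2/(200m)$ in absolute value, and the outlier counts towards $E$ for all these classifiers.

*A feasible classifier.* Let $\xi_1,\dots,\xi_r$ be the dense sign vectors. For each of the $p$ occupied coordinates $i$, put

$$a_i=1+\tfrac18\operatorname{sign}\Big(\sum_{j=1}^r\xi_{ji}\Big),$$

where $\operatorname{sign}(0)=0$. These variables are iid. With probability tending to one, $\sum_ia_i=(1+o(1))p$ and $\sum_ia_i^2\le(65/64+o(1))p$.

A sum of $r$ independent signs has expected absolute value at least $\sqrt{r/3}$, by Hölder's inequality and its fourth moment. By symmetry,

$$\mathsf E[a_i\xi_{ji}]\ge\frac1{8\sqrt{3r}}\ge\frac1{24\sqrt n}.$$

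Hoeffding's inequality now gives $A\sum_ia_i\xi_{ji}\ge Ap/(48\sqrt n)\ge1$ for all $j$, except with probability $me^{-cm/n}$. This tends to zero if $c_1$ is small enough.

Use the coefficients $a_i/\sum_ha_h$ on the $p$ coordinate examples. The resulting classifier is $d$-sparse, has $\|v\|\le1$, and satisfies

$$\Phi\ge\frac{7/4-65/64-o(1)}p\ge\frac{0.72}p.$$

It follows that every maximiser has margin above $\gamma_0$ and $\Phi(v)\ge0.7/p$.

*The maximiser.* If $\tau_y\ge0$, the coordinate examples with label $y$ give $\|v\|^2\ge0.49p\,\tau_y^2$. Hence, whatever the sign of $\tau_y$, we have $\tau_y-\|v\|^2\le0.52/p$. The lower bound on $\Phi$ then yields $\tau_+,\tau_-\ge0.18/p$. In addition,

$$\|v\|^2\le\tau_++\tau_-\le\frac{2\|v\|}{0.7\sqrt p},\qquad\text{so}\qquad\|v\|\le\frac3{\sqrt p}.$$

The maximiser uses the best threshold for its direction. A test example with label $y$ other than the outlier therefore reaches the margin exactly when $\langle v,\psi\rangle\ge\tau_y$.

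At most $300m$ of the $m^5$ coordinates of $v$ are as large as $0.18/p$. For a dense test example, Hoeffding's inequality bounds the probability of reaching the margin by

$$\exp\Big(-\frac{(0.18/p)^2}{2A^2\|v\|^2}\Big)\le e^{-cm/n}\le m^{-3},$$

again if $c_1$ is small enough. Thus $Q\le2m^{-3}$ for large $m$, while $E\ge m^{-2}$. Equation (2.1) gives $R_*\ge1-2/m$. □
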